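# HOW MANY SOLUTIONS IDENTIFY A GENERIC AFFINE VECTOR VARIATIONAL INEQUALITY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a strongly monotone affine vector variational inequality with $k\ge2$ criteria and $n\ge k^2+k-1$ variables from $N$ measured solutions. The solutions lie in the interior of the constraining set, and their scalarization weights are unknown. Operators are counted up to linear changes of the equations and of the criteria, which such data cannot determine. Put
$$N_*=(k-1)n+k^2-k+1+\frac{k(k-1)(k-2)}{n-k+1}.$$
For a generic operator and generic weights, the data are explained by infinitely many operators if $N<N_*$, by finitely many if $N\ge N_*$, and by exactly one if $N\ge N_*+1$. If $k\ge3$ and $n\ge(2k-1)(k-1)^2+k$, uniqueness holds exactly when $N\ge(k-1)n+k^2-k+2$. In these cases of uniqueness, we obtain an error bound linear in the noise level for suitably regularized output least squares on compact admissible sets.

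**Keywords.** Inverse problem, affine vector variational inequality, identifiability, determinantal variety, Gale transform.

**2020 Mathematics Subject Classification.** 49J40, 49N45, 90C29, 14M12.

## 1. INTRODUCTION

A strongly monotone variational inequality has one solution, whereas a vector variational inequality in the sense of Giannessi [8] usually has a continuum of them. Hebestreit, Khan and Tammer [11] proposed to identify a parameter in such a problem by minimizing the distance from a measurement to the solution set, plus a regularizer. They proved that minimizers exist under compactness assumptions. Since there are many solutions, the same model can be measured many times, and each measurement may carry new information. In this paper, we ask how many measured solutions are needed before the minimizers must describe the true model.

Let $C\subseteq\mathbb R^n$ be closed and convex with non-empty interior. A parameter is a tuple $a=(M_i,q_i)_{i=1}^k$ of real $n\times n$ matrices and vectors in $\mathbb R^n$. By $B_+$ we denote the open set of parameters with $\langle M_ix,x\rangle>0$ for all $x\neq0$ and all $i$. Symmetry is not required. Given $a\in B_+$, the direct problem asks for $x\in C$ such that
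$$\big(\langle M_ix+q_i,\,y-x\rangle\big)_{i=1}^k\notin-\operatorname{int}\mathbb R^k_{\ge},\quad\text{for every }y\in C.\tag{1.1}$$
Its solution set $\mathcal S(a)$ is the union of the solution sets of the scalar variational inequalities for $\sum_i\lambda^i(M_ix+q_i)$, where $\lambda=(\lambda^1,\dots,\lambda^k)$ runs through the standard simplex $\Delta$, see [14]. Hence $\mathcal S(a)\cap\operatorname{int}C$ consists of those points
$$x(a,\lambda):=-M(a,\lambda)^{-1}\sum_i\lambda^iq_i,\qquad M(a,\lambda):=\sum_i\lambda^iM_i,\qquad\lambda\in\Delta,\tag{1.2}$$
which lie in $\operatorname{int}C$. Rescaling $\lambda$ does not change $x(a,\lambda)$.

An *experiment* consists of $a\in B_+$ and weights $\lambda_1,\dots,\lambda_N\in\operatorname{int}\mathbb R^k_\ge$ such that all $z_j:=x(a,\lambda_j)$ lie in $\operatorname{int}C$. Only the points $z_j$ are recorded. We say that $a'\in B_+$ *explains* the data if $z_1,\dots,z_N\in\mathcal S(a')$.

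Some ambiguity is unavoidable. Regard $a$ as the linear map $\mathbb R^k\otimes\mathbb R^{n+1}\to\mathbb R^n$ with $a(\lambda\otimes(x,1))=\sum_i\lambda^i(M_ix+q_i)$. We call $a$ and $a'$ *equivalent* if
$$a'=P\,a\,(H^{-1}\otimes I)\quad\text{for some }P\in\mathrm{GL}_n(\mathbb R),\ H\in\mathrm{GL}_k(\mathbb R).\tag{1.3}$$
Then $x(a',H\lambda)=x(a,\lambda)$, so $a'$ explains the data whenever $P$ and $H$ are close to the identity. A generic equivalence class depends on $D$ constants, and one measurement imposes $c$ conditions, where
$$D:=kn(n+1)-n^2-k^2+1,\qquad c:=n-k+1.$$
This suggests the threshold
$$N_*:=\frac Dc=(k-1)n+k^2-k+1+\frac{k(k-1)(k-2)}{n-k+1}.\tag{1.4}$$

Counts of this kind can fail. For instance, they predict a canonical curve of genus four through twelve general points of $\mathbb P^3$, although such a curve lies on a quadric, see [12]. We prove that for $n\ge k^2+k-1$ and generic experiments, (1.4) is the exact threshold for finite ambiguity, and that one further measurement gives uniqueness. For $k\ge3$ and $n\ge(2k-1)(k-1)^2+k$, this further measurement is unnecessary. With known weights, the required number is $(k-1)n+k$. In the latter range, hiding all weights therefore costs exactly $(k-1)^2+1$ measurements, independently of $n$.

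In inverse multi-objective optimization, Gebken and Peitz [7] assume that the weights are given, which makes the problem linear. Dong and Zeng [5] allow unknown weights, introduce a notion of identifiability and prove asymptotic consistency. Neither work gives a sharp number of measurements with unknown weights. General dimension arguments in the spirit of [16] lead to bounds of order $D$, which is quadratic in $n$.

The closest results belong to algebraic geometry, since the points (1.2) lie on a determinantal variety. For $k=2$ this is a rational normal curve, and (1.4) is the classical number $n+3$. Interpolation is known for varieties of minimal degree [13], and Landesman [12, Section 9.4] asks whether it holds for determinantal varieties. Corollary 4.2 settles the version with point conditions for $n\times k$ matrices of linear forms on $\mathbb P^n$, where $n\ge k^2+k-1$. We are not aware of an earlier proof for $k\ge3$.

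Our method is to treat the linear relations among the tensors $\lambda_j\otimes(z_j,1)$ as new variables. This is a form of the Gale transform, whose use in interpolation goes back to Coble, see [6, 12]. Relations among such tensors in $\mathbb P^2\times\mathbb P^2$ are studied in [3]. We also borrow the splitting of a tensor factor from [1], and the comparison of tangent spaces from the theory of tensor identifiability, see [2].

## 2. NOTATIONS AND PRELIMINARIES

**2.1. Notations.** Algebraic arguments are carried out over $\mathbb C$ and use the Zariski topology. A property holds *generically* if it holds on a non-empty open subset of the irreducible variety in question. In particular, the exceptional real experiments lie in a closed set of Lebesgue measure zero. The *corank* of a linear map is the codimension of its image. Tensor factors are reordered without comment.

Let $\Omega_N$ be the set of complex tuples $\omega=(a,\lambda_1,\dots,\lambda_N)$ for which all $M(a,\lambda_j)$ are invertible. It is open in an affine space of dimension $kn(n+1)+kN$. The *measurement map* is
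$$\Phi_N:\Omega_N\to(\mathbb C^n)^N,\qquad\Phi_N(\omega):=\big(x(a,\lambda_j)\big)_{j=1}^N.$$
It is invariant under the group $\mathcal G:=\mathrm{GL}_n\times\mathrm{GL}_k\times(\mathbb C^*)^N$, where $(P,H,h)$ acts on $a$ as in (1.3) and sends $\lambda_j$ to $h_jH\lambda_j$. We write $\Omega_N^s$ for the open subset on which the $\lambda_j$ span $\mathbb C^k$.

**2.2. Preliminaries.** We use the standard theorems on fibre dimension, generic smoothness and constructible sets, as well as Bertini's theorem and the adjunction formula, see [9, 10]. Our first lemma relates the rank of $\Phi_N$ to its fibres.

**Lemma 2.1.** *Let $n>k\ge2$ and $N\ge k$.*

(i) *Every orbit in $\Omega_N^s$ has codimension $D+(k-1)N$. In particular, $\operatorname{rank}d\Phi_N\le D+(k-1)N$.*

(ii) *Two real points of such an orbit are related by a real element of $\mathcal G$.*

(iii) *Suppose that the generic rank of $d\Phi_N$ is $D+(k-1)N$, and let $\Omega'\subseteq\Omega_N$ be non-empty and open. Then the fibre through a generic point consists of finitely many orbits. Each of them lies in $\Omega_N^s$ and meets $\Omega'$.*

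*Proof.* (i) If $(P,H,h)$ fixes a point of $\Omega_N^s$, then $H\lambda_j=h_j^{-1}\lambda_j$ and $PM(a,\lambda_j)=h_j^{-1}M(a,\lambda_j)$. Hence $P=\theta I$, $h_j=\theta^{-1}$ and $H=\theta I$ for some $\theta\in\mathbb C^*$. These elements act trivially, so the orbit has dimension $n^2+k^2+N-1$.

(ii) If $g\in\mathcal G$ relates the two points, so does $\bar g$. Thus $g^{-1}\bar g$ is a scalar element as above, with $|\theta|=1$. Multiplying $g$ by the scalar element given by a square root of $\theta$ makes it real.

(iii) The image of $\Omega_N\setminus\Omega_N^s$ lies in the image of the measurement map for $k-1$ criteria. By the argument of (i), which is also valid for one criterion, its dimension is at most
$$D-n(n+1)+2k-1+(k-2)N<D+(k-1)N.$$
The set $\Omega_N^s\setminus\mathcal G\Omega'$ is a proper closed invariant subset of $\Omega_N^s$. By (i), its image also has dimension less than $D+(k-1)N$. A generic fibre avoids both sets and has the same dimension as each of its orbits. Every orbit is therefore dense in one of the finitely many components of the fibre. $\square$

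For a complex parameter $a$, put
$$\widetilde X_a:=\{([\lambda],[w])\in\mathbb P^{k-1}\times\mathbb P^n\mid a(\lambda\otimes w)=0\},$$
and let $X_a$ be its image in $\mathbb P^n$. Thus $X_a$ is the locus where the $n\times k$ matrix $a(\cdot\otimes w)$ has rank less than $k$. We call $a$ *regular* if the following hold:

- $\det M(a,\cdot)$ does not vanish identically;
- $\widetilde X_a$ is a smooth irreducible complete intersection of dimension $k-1$, and its tensors $\lambda\otimes w$ span $\ker a$;
- the projection $\widetilde X_a\to X_a$ is an isomorphism.

In this case the points $[x(a,\lambda):1]$ are dense in $X_a$, and $x(a,\lambda)$ determines $\lambda$ up to a factor.

**Lemma 2.2.** *Let $n>k\ge2$ and $n\ge2k-3$. A generic parameter is regular. If $a,a'$ are regular and $X_a=X_{a'}$, then (1.3) holds with complex $P$ and $H$.*

*Proof.* The variety $\widetilde X_a$ is a section of the Segre variety by $n$ hyperplanes. For generic $a$, it is smooth and irreducible by Bertini's theorem and spans their intersection, see [9, Lecture 18]. Matrices of rank at most $k-2$ have codimension $2(n-k+2)\ge n+1$. Hence, for generic $a$, the matrix $a(\cdot\otimes w)$ has rank at least $k-1$ for all $w\ne0$. Taking its kernel defines the inverse of $\widetilde X_a\to X_a$.

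Now let $X:=X_a=X_{a'}$. The first projections give birational morphisms $\pi,\pi':X\to\mathbb P^{k-1}$. By adjunction, both $\pi^*\mathcal O(n-k)$ and $\pi'^*\mathcal O(n-k)$ are isomorphic to the canonical bundle of $X$ twisted by $\mathcal O_X(1)$. A smooth projective rational variety is simply connected, so its Picard group has no torsion. Thus $\pi^*\mathcal O(1)\cong\pi'^*\mathcal O(1)$.

Since $\pi$ and $\pi'$ are birational, every section of this bundle is the pull-back of a linear form under either map. Therefore $\pi'=H\pi$ for some $H\in\mathrm{GL}_k$. Taking spans gives $\ker a'=(H\otimes I)\ker a$, which is the assertion. $\square$

The next lemma uses an argument with Hall's theorem that is familiar from coding theory, compare [4].

**Lemma 2.3.** *Let $d\ge k\ge2$, and let $\xi_u$, $u\in\mathbb Z/d\mathbb Z$, be generic linear forms on $\mathbb C^k$. For each cyclic interval $I$ of $k-1$ residues, let $\lambda_I$ span $\bigcap_{u\in I}\ker\xi_u$. Then any $k$ or fewer distinct intervals give linearly independent vectors $\lambda_I$.*

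*Proof.* It suffices to fix distinct intervals $I_1,\dots,I_k$ and find one suitable choice of forms. Any $m$ of these intervals have at most $k-m$ common elements. Indeed, if they have a common element, their complements are $m$ distinct intervals of length $d-k+1$ on a path, and so cover at least $d-k+m$ elements.

Put $\xi_u(e_i)=0$ for $u\in I_i$, and choose the other values generically. Fix $i$. For non-empty $S\subseteq\{1,\dots,k\}\setminus\{i\}$, at least $|S|$ elements of $I_i$ are missing from some $I_l$ with $l\in S$. By Hall's theorem, the matrix $(\xi_u(e_l))_{u\in I_i,\,l\ne i}$ has a transversal of non-zero entries, and hence is invertible. Thus $\lambda_{I_i}$ is a multiple of $e_i$. $\square$

## 3. IDENTIFIABILITY RESULTS FOR THE INVERSE PROBLEM

We use the following assumptions, of which the second implies the first:

- (A1) $k\ge2$ and $n\ge k^2+k-1$.
- (A2) $k\ge3$ and $n\ge(2k-1)(k-1)^2+k$.

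**3.1. The rank of the measurement map.** For positive integers $r,v$, put $E:=\mathbb C^k\otimes\mathbb C^r$ and $V:=\mathbb C^v$. Let $\mathcal D(N,r,v)$ be the set of families $(\lambda_j,\rho_j,w_j)_{j=1}^N$ in $\mathbb C^k\times\mathbb C^r\times V$ such that the tensors $p_j:=\lambda_j\otimes\rho_j$ span $E$ and
$$\sum_{j=1}^Np_j\otimes w_j=0.\tag{3.1}$$
For $N\ge kr$, this is a vector bundle over a non-empty open subset of $(\mathbb C^k\times\mathbb C^r)^N$. It is therefore irreducible, and different open conditions may be verified at different points. To any family we attach the spaces $T_j:=\lambda_j\otimes\mathbb C^r+\mathbb C^k\otimes\rho_j$ and the map
$$\Theta:\bigoplus_jT_j\to E\otimes V,\qquad(t_j)\mapsto\sum_jt_j\otimes w_j.$$

Such families arise from measurements as follows. Let $N=(k-1)n+k+r$ and $\omega\in\Omega_N$, and put $w_j:=(x(a,\lambda_j),1)$. We call $\omega$ *complete* if the tensors $\lambda_j\otimes w_j$ span $\ker a$. Since $\dim\ker a=(k-1)n+k$, they then satisfy exactly $r$ independent linear relations. Write a basis of these relations as the rows of an $r\times N$ matrix, and let $\rho_j$ be its columns. The resulting *associated family* satisfies (3.1) and is unique up to $\mathrm{GL}_r$.

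**Lemma 3.1.** *At a complete point, $(\dot x_j)\in\operatorname{im}d\Phi_N$ if and only if*
$$\sum_jp_j\otimes(\dot x_j,0)\in\operatorname{im}\Theta.$$
*In particular, $\operatorname{corank}d\Phi_N\le\operatorname{corank}\Theta$.*

*Proof.* Put $\dot w_j:=(\dot x_j,0)$. Differentiating $a(\lambda_j\otimes w_j)=0$ shows that $(\dot x_j)$ is in the image if and only if there are $\dot a$ and $\dot\lambda_j$ with
$$\dot a(\lambda_j\otimes w_j)=-a(\dot\lambda_j\otimes w_j+\lambda_j\otimes\dot w_j),\quad\text{for every }j.$$
For given $\dot\lambda_j$, a linear map $\dot a$ exists exactly when the right-hand sides satisfy all relations among the $\lambda_j\otimes w_j$. This means that
$$\sum_j(\dot\lambda_j\otimes w_j+\lambda_j\otimes\dot w_j)\otimes\rho_j\in\ker a\otimes\mathbb C^r.$$
By completeness, the last space consists of the sums $\sum_j\lambda_j\otimes w_j\otimes\dot\rho_j$, which proves the equivalence. $\square$

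**Lemma 3.2.** *Let $d\ge k\ge2$, $s\ge0$ and $r\ge1$ be integers. Put*
$$N_0:=(k+1)(r+1),\qquad N_1:=(k-1)d+ks,\qquad v:=k+r+1+d+s.$$
*At a generic point of $\mathcal D(N_0+N_1,r,v)$, we have*
$$\operatorname{corank}\Theta\le\max\{0,\ rd-(k-1)N_1\}.$$

*Proof.* One family with this property suffices. We build it in three steps.

(I). Choose spanning vectors $\alpha_0,\dots,\alpha_k$ of $\mathbb C^k$ with sum zero, and spanning vectors $\beta_0,\dots,\beta_r$ of $\mathbb C^r$ with sum zero. The map
$$\operatorname{End}(\mathbb C^k)\to\bigoplus_{i=0}^k\mathbb C^k/\mathbb C\alpha_i,\qquad G\mapsto(G\alpha_i),$$
has only the scalars in its kernel, so it is onto by dimension. The same holds for the $\beta_l$.

Let the first $N_0$ pairs $(\lambda_j,\rho_j)$ be all pairs $(\alpha_i,\beta_l)$. Since $E/T_j=(\mathbb C^k/\mathbb C\lambda_j)\otimes(\mathbb C^r/\mathbb C\rho_j)$, the tensor product of the two surjections is
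$$\operatorname{End}(E)\to\bigoplus_{j\le N_0}E/T_j,\qquad G\mapsto(Gp_j).\tag{3.2}$$
Hence (3.2) is onto.

These $p_j$ span $E$ and satisfy $N_0-kr=k+r+1$ independent relations. A basis of the relations gives vectors $w_j^0$ spanning $V_0:=\mathbb C^{k+r+1}$ with $\sum_jp_j\otimes w_j^0=0$. Every element of $E\otimes V_0$ can be written as $\sum_jt_j\otimes w_j^0$ with $t_j\in E$. Replacing $t_j$ by $t_j-Gp_j$ does not change this sum, and by (3.2) we can achieve $t_j\in T_j$. So the map $\Theta$ of these $N_0$ triples is onto $E\otimes V_0$.

(II). Let $V_1:=\mathbb C^d\oplus\mathbb C^s$ have the basis $e_u$, $u\in\mathbb Z/d\mathbb Z$, and $f_0,\dots,f_{s-1}$. We list $N_1$ cyclic intervals $I_j$ of length $k-1$, each attached to a basis vector:

- To each $e_u$, attach the $k-1$ intervals containing $u$.
- For $0\le i<ks$, attach the interval starting at $\lfloor id/(ks)\rfloor$ to $f_{i\bmod s}$.

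Since $d\ge k$, the $k$ intervals attached to any $f_l$ are distinct. Let $m_u$ be the number of listed intervals containing $u$. The first part of the list contributes $(k-1)^2$ to $m_u$. The second contributes the number of integers in a half-open interval of length $(k-1)ks/d$. Thus the $m_u$ differ by at most one, and their sum is $(k-1)N_1$.

With the notation of Lemma 2.3, put $\lambda_j:=\lambda_{I_j}$. Choose $w_j$ generically in $\operatorname{span}\{e_u\mid u\in I_j\}\oplus\mathbb C^s$, and choose $\rho_j$ generically. The surjection
$$b:\mathbb C^k\otimes V_1\to\mathbb C^d,\qquad b(\lambda\otimes e_u):=\xi_u(\lambda)e_u,\qquad b(\lambda\otimes f_l):=0,$$
has a kernel of dimension $N_1$, which contains all $\lambda_j\otimes w_j$. By Lemma 2.3, these tensors are independent when each $w_j$ is the basis vector to which $I_j$ is attached. So they form a basis of $\ker b$ for generic $w_j$ as well.

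Let $\Theta_1$ be the map $\Theta$ of these $N_1$ triples. Its image contains $\ker b\otimes\mathbb C^r$. Moreover, $b(\mathbb C^k\otimes w_j)=\operatorname{span}\{e_u\mid u\in I_j\}$. It follows that
$$\operatorname{coker}\Theta_1\cong\bigoplus_u\mathbb C^r/\operatorname{span}\{\rho_j\mid u\in I_j\}.$$
This space has dimension $\sum_u\max\{0,r-m_u\}$. Either all $m_u\ge r$ or all $m_u\le r$, so the dimension equals $\max\{0,rd-(k-1)N_1\}$.

(III). Combine the two families in $V=V_0\oplus V_1$. Since the first $N_0$ tensors $p_j$ span $E$, we can add vectors of $V_1$ to the $w_j^0$ so that (3.1) holds. The image of the resulting map $\Theta$ projects onto $E\otimes V_0$ and contains $\operatorname{im}\Theta_1\subseteq E\otimes V_1$. Hence $\operatorname{corank}\Theta\le\operatorname{corank}\Theta_1$. $\square$

Assume (A1), and let $N=(k-1)n+k+r$ with $1\le r\le k^2-k-1$. We apply Lemma 3.2 with
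$$d=n-k^2+1,\qquad s=k^2-k-1-r.\tag{3.3}$$
Direct calculation gives
$$v=n+1,\qquad N_1=N-N_0=(k-1)n-kr-1,\qquad rd-(k-1)N_1=cN-D.\tag{3.4}$$
The special family constructed above need not come from a point of $\Omega_N$. We now show that a generic family does, up to rescaling.

**Lemma 3.3.** *Assume (A1), and let $N=(k-1)n+k+r$ with $1\le r\le k^2-k-1$. Let $\mathcal U\subseteq\mathcal D(N,r,n+1)$ be non-empty, open, and invariant under $\mathrm{GL}_r$ and under the rescalings $(\rho_j,w_j)\mapsto(\theta_j\rho_j,\theta_j^{-1}w_j)$. Then a generic point of $\Omega_N$ is complete, and its associated family lies in $\mathcal U$.*

*Proof.* (I). We first construct a family in $\mathcal D(N,r,n+1)$ with $\lambda_1\ne0$ and $w_1\ne0$ such that
$$\operatorname{span}\{\lambda_j\otimes w_j\mid j\le N\}+\lambda_1\otimes V=\mathbb C^k\otimes V.\tag{3.5}$$
Identify a subspace of $V$ with $(\mathbb C^k)^*\oplus\mathbb C^{r+1}$, and let $y_0,\dots,y_r$ be a basis of the second summand. For $l=0,\dots,r$, choose a basis $\lambda_{1l},\dots,\lambda_{kl}$ of $\mathbb C^k$, with dual basis $\lambda_{1l}^*,\dots,\lambda_{kl}^*$. Put $\lambda_{0l}:=-\sum_{i\ge1}\lambda_{il}$ and $\lambda_{0l}^*:=0$. With $\beta_l$ as in Lemma 3.2, take as the first $N_0$ triples
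$$(\lambda_{il},\ \beta_l,\ w_{il}),\qquad w_{il}:=\lambda_{il}^*+y_l,\qquad0\le i\le k,\quad0\le l\le r.$$
For each $l$, we have $\sum_i\lambda_{il}\otimes w_{il}=I\in\mathbb C^k\otimes(\mathbb C^k)^*$. Since $\sum_l\beta_l=0$, these triples satisfy (3.1). Their tensors $p_j$ span $E$.

Number them so that $\lambda_1=\lambda_{00}$, and put $L:=\mathbb C^k/\mathbb C\lambda_1$. Let $W\subseteq L\otimes V$ be spanned by the images of the $\lambda_{il}\otimes w_{il}$. Then $W$ projects onto $L\otimes\mathbb C^{r+1}$, and the kernel of this projection contains the image of $I$. For $l\ge1$, write $\lambda_1=\sum_{i\ge1}\theta_i\lambda_{il}$. The kernel also contains the image of
$$G_l:=\sum_{i\ge1}\theta_i\,\lambda_{il}\otimes\lambda_{il}^*.$$

Every generic matrix occurs as $G_l$. To see this, decompose $\lambda_1$ into eigenvectors of the matrix, and let the $\lambda_{il}$ be these components divided by their eigenvalues. Since $r+1\le k(k-1)$, we can make the images of $I,G_1,\dots,G_r$ in $L\otimes(\mathbb C^k)^*$ independent. Then $\dim W\ge k(r+1)$, and (3.4) shows that $W$ has codimension at most $N_1$.

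Choose $N_1$ further tensors $\lambda_j\otimes\tilde w_j$ whose images span $L\otimes V$ together with $W$. For these indices, take any $\rho_j$ and put $w_j:=\varepsilon\tilde w_j$. Changing the first $N_0$ vectors $w_j$ by $O(\varepsilon)$ restores (3.1). For small $\varepsilon\neq0$, we obtain (3.5).

(II). The variety $\mathcal D(N,r,n+1)$ is irreducible and invariant under permutations of the indices and under $\mathrm{GL}(V)$. Hence $\mathcal U$ contains a family such that, for every $i$, the vector $\lambda_i$ and the last coordinate of $w_i$ are non-zero, and (3.5) holds with $\lambda_i$ in place of $\lambda_1$. Rescale so that $w_i=(x_i,1)$.

Let $U$ be the span of all $\lambda_j\otimes w_j$. The $\rho_j$ span $\mathbb C^r$, so (3.1) gives $\dim U\le N-r$. On the other hand, (3.5) and $0\ne\lambda_1\otimes w_1\in U$ give
$$\dim U\ge(k-1)(n+1)+1=N-r.$$
Thus $U$ is the kernel of a surjection $a:\mathbb C^k\otimes V\to\mathbb C^n$. Each map $w\mapsto a(\lambda_i\otimes w)$ is onto by (3.5), so its kernel is $\mathbb Cw_i$. Consequently, $M(a,\lambda_i)$ is invertible and $x_i=x(a,\lambda_i)$.

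We have found a complete point whose associated family lies in $\mathcal U$. The set of such points is open, because completeness is an open condition and the relation spaces form a vector bundle over the complete points. $\square$

**Theorem 3.1.** *Assume (A1). For every $N\ge1$, the generic rank of $d\Phi_N$ is*
$$\min\{nN,\ D+(k-1)N\}.$$

*Proof.* First let $N=\lfloor N_*\rfloor$ or $N=\lceil N_*\rceil$, and put $r:=N-(k-1)n-k$. Since $c\ge k^2$, formula (1.4) gives $(k-1)^2\le r\le k^2-k-1$. By Lemmas 3.1–3.3 and (3.4), the generic corank of $d\Phi_N$ is at most $\max\{0,cN-D\}$. Lemma 2.1 (i) gives the opposite inequality.

For smaller $N$, the map $\Phi_N$ is dominant because $\Phi_{\lfloor N_*\rfloor}$ is. For larger $N$, each new measurement varies in the $(k-1)$-dimensional variety $X_a$ while the previous ones stay fixed. It therefore raises the dimension of the image by at least $k-1$, and Lemma 2.1 (i) again gives equality. $\square$

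**3.2. Identification from finitely many solutions.** We can now answer the question of the introduction.

**Theorem 3.2.** *Assume (A1). For a generic experiment $(a,\lambda_1,\dots,\lambda_N)$ with data $z=(z_1,\dots,z_N)$, the following hold:*

(i) *If $N\le N_*$, all data sufficiently close to $z$ are explained by parameters close to $a$. If $N<N_*$, every neighbourhood of $a$ contains infinitely many pairwise non-equivalent parameters explaining $z$.*

(ii) *If $N\ge N_*$, the parameters explaining $z$ belong to finitely many equivalence classes.*

(iii) *If $N\ge N_*+1$, the fibre $\Phi_N^{-1}(z)$ is a single orbit, and every parameter explaining $z$ is equivalent to $a$.*

*Proof.* (I). Let $N\le N_*$. By Theorem 3.1, the real map $\Phi_N$ is a submersion at the experiment, which gives the first assertion. Its local fibre is a manifold of dimension
$$n^2+k^2-1+N+(D-cN).$$
Parameters near $a$ are regular, so the parameter and the data determine the weights up to $N$ factors. In any small ball around $a$, the parameters explaining $z$ thus contain a semialgebraic set of dimension $n^2+k^2-1+(D-cN)$. An equivalence class has dimension at most $n^2+k^2-1$. This proves (i).

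(II). By (1.2), every parameter explaining $z$ belongs to a real point of $\Phi_N^{-1}(z)$. Hence (ii) follows from Theorem 3.1 and Lemma 2.1 (ii), (iii).

(III). Let $N-1\ge N_*$, and fix a generic point $(a,\lambda_1,\dots,\lambda_{N-1})$. By Lemmas 2.1 and 2.2, its fibre consists of finitely many orbits, all with regular parameters $a'$. These give finitely many irreducible varieties $X_{a'}$ of dimension $k-1$. Those different from $X_a$ meet $X_a$ in proper closed subsets, which $x(a,\lambda_N)$ avoids for generic $\lambda_N$. The set of exceptional tuples is constructible, so it is not dense in $\Omega_N$.

For a generic experiment, every $(a',\lambda_1',\dots,\lambda_N')\in\Phi_N^{-1}(z)$ therefore has $a'$ regular and $X_{a'}=X_a$. Lemma 2.2 yields complex $P,H$ as in (1.3), and regularity gives $\lambda_j'\in\mathbb C^*H\lambda_j$. So the fibre is one orbit, and Lemma 2.1 (ii) finishes the argument. $\square$

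Theorem 3.2 determines the threshold for uniqueness up to one measurement. For $k=2$, the classical uniqueness of the rational normal curve through $n+3$ general points closes this gap. Under (A2), we close it by recovering the weights from the tangent space of the set of exact data.

**Theorem 3.3.** *Assume (A2). For a generic experiment, every parameter explaining the data $z$ is equivalent to the true one if and only if*
$$N\ge(k-1)n+k^2-k+2.$$
*In this case, $\Phi_N^{-1}(z)$ is a single orbit.*

*Proof.* Under (A2), the last term of (1.4) lies strictly between $0$ and $1$. By Theorem 3.2, only $N=(k-1)n+k^2-k+2$ remains. Here $r=(k-1)^2+1$, so $k<r\le k^2-k-1$. With $d,s$ as in (3.3), assumption (A2) gives
$$\sigma:=cN-D=n-(k-1)^3\ge kr,\qquad d\ge2k.$$

(I). We claim that, at a generic point of $\Omega_N$ and for all $y\in\mathbb C^N$,
$$(y_je_1)_{j=1}^N\in\operatorname{im}d\Phi_N\quad\Longleftrightarrow\quad\sum_jy_jp_j=0,\tag{3.6}$$
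where $e_1$ is the first unit vector. Deleting the first coordinate of every $w_j$ maps $\mathcal D(N,r,n+1)$ onto $\mathcal D(N,r,n)$. Let $\Theta^-$ be the map $\Theta$ of the shortened family.

Apply Lemma 3.2 with $(d-k,\,s+k-1)$ in place of $(d,s)$. This preserves $N_1$ and lowers $v$ by one. Together with Lemma 3.3, it gives $\operatorname{corank}\Theta^-\le\sigma-kr$ at a generic point of $\Omega_N$. Lemma 3.1 and Theorem 3.1 give $\operatorname{corank}\Theta\ge\sigma$. Therefore
$$\operatorname{rank}\Theta^-\ge kr(n+1)-\sigma\ge\operatorname{rank}\Theta.$$
Since $\Theta^-$ is $\Theta$ followed by the projection with kernel $E\otimes e_1$, we conclude that $\operatorname{im}\Theta\cap(E\otimes e_1)=0$. Now (3.6) follows from Lemma 3.1.

(II). Let $Q\subseteq E$ be the set of rank-one tensors. Its tangent space at $p_j$ is $T_j$. Call $N_0$ elements of $Q$ *rigid* if (3.2) is onto. By step (I) of Lemma 3.2, this is a generic property. For rigid elements, the kernel of (3.2) has dimension $k^2+r^2-1$.

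Let $p_1,\dots,p_N\in Q$ be generic. Suppose that $G\in\mathrm{GL}(E)$ maps all of them into $Q$ and that $Gp_1,\dots,Gp_{N_0}$ are rigid. We claim that $G=H\otimes H'$ with $H\in\mathrm{GL}_k$ and $H'\in\mathrm{GL}_r$.

By rigidity, the variety
$$\Gamma:=\{G'\in\mathrm{GL}(E)\mid G'p_j\in Q\text{ for }j\le N_0\}$$
has dimension at most $k^2+r^2-1$ at $G$. It contains the coset $\{(H\otimes H')G\}$, which has this dimension and is therefore a component of $\Gamma$. So $p_1,\dots,p_{N_0}$ leave only finitely many possibilities for $G^{-1}Q$.

Since $N>N_0$, the further generic point $p_{N_0+1}$ excludes all possibilities other than $Q$, as in step (III) of Theorem 3.2. Finally, for $k\ne r$, an invertible linear map of $\mathbb C^k\otimes\mathbb C^r$ that preserves rank-one tensors has the form $H\otimes H'$, see [15]. This proves the claim.

(III). Let $\omega\in\Omega_N$ be generic and $z=\Phi_N(\omega)$. By Lemma 3.3, step (II) applies to its tensors $p_j$. By Lemmas 2.1 (iii) and 3.3, every orbit in $\Phi_N^{-1}(z)$ contains a complete point $\omega'$ at which $d\Phi_N$ has generic rank, (3.6) holds, the tensors $p_j'$ span $E$, and $p_1',\dots,p_{N_0}'$ are rigid.

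The point $z$ is a smooth point of the closure of the image of $\Phi_N$. The images of $d\Phi_N$ at $\omega$ and $\omega'$ both equal the tangent space at $z$. By (3.6), the $p_j$ and the $p_j'$ satisfy the same linear relations. Hence $p_j'=Gp_j$ for some $G\in\mathrm{GL}(E)$.

Step (II) gives $\lambda_j'\in\mathbb C^*H\lambda_j$ for all $j$. By completeness, $\ker a'=(H\otimes I)\ker a$. Thus $\omega'$ lies in the orbit of $\omega$, and Lemma 2.1 (ii) gives the assertion over $\mathbb R$. $\square$

**Remark 3.1.** (i) For three criteria and $n\ge11$, a generic experiment leaves infinitely many classes with $2n+7$ measurements, finitely many with $2n+8$, and one with $2n+9$. For $n\ge23$, already $2n+8$ measurements leave one.

(ii) If the weights are known, the data determine $a$ up to $P$ exactly when the tensors $\lambda_j\otimes(z_j,1)$ span $\ker a$. For regular $a$, the variety $\widetilde X_a$ is irreducible and spans $\ker a$. So for generic weights, this happens exactly when $N\ge(k-1)n+k$.

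## 4. APPLICATIONS TO OUTPUT LEAST SQUARES AND INTERPOLATION

Let $A\subseteq B_+$ be a compact set of admissible parameters, and let $R:A\to[0,\infty)$ be lower semicontinuous. For noisy data with $\|z_j^\delta-z_j\|\le\delta$, the version of the functional in [11] with $N$ measurements is
$$J_\kappa(a'):=\sum_{j=1}^N\min_{x\in\mathcal S(a')}\frac12\|x-z_j^\delta\|^2+\kappa R(a'),\qquad a'\in A.\tag{4.1}$$
By strong monotonicity, the solution of the scalarized problem depends continuously on $(a',\lambda)\in A\times\Delta$. Hence (4.1) has a minimizer. We use the following assumption:

- (A3) Either (A1) holds and $N\ge N_*+1$, or (A2) holds and $N\ge(k-1)n+k^2-k+2$.

**Theorem 4.1.** *Assume (A3), and consider a generic experiment with $a\in A$. Let $[a]$ be the equivalence class of $a$. There are $c_0,\delta_0>0$, depending on the experiment and on $A$, $C$ and $R$, such that for $0<\delta\le\delta_0$ and $0<\kappa\le\delta^2$, every minimizer $a^\delta$ of (4.1) satisfies*
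$$\operatorname{dist}(a^\delta,[a])\le c_0\delta.$$

*Proof.* We have $J_\kappa(a^\delta)\le J_\kappa(a)\le(N/2+R(a))\delta^2$. So there are $x_j\in\mathcal S(a^\delta)$ with $\|x_j-z_j\|\le c_1\delta$, where $c_1$ is independent of $\delta$. For small $\delta$, these points lie in $\operatorname{int}C$. Hence $(x_j)=\Phi_N(\omega^\delta)$ for some $\omega^\delta\in A\times\Delta^N$ with parameter $a^\delta$.

By Theorems 3.2 and 3.3 and Lemma 2.1 (ii), the real points of $\Phi_N^{-1}(z)$ form one real orbit $O$. It suffices to prove
$$\operatorname{dist}(\omega,O)\le c_2\|\Phi_N(\omega)-z\|,\quad\text{for every }\omega\in A\times\Delta^N.\tag{4.2}$$
The rank of $d\Phi_N$ is maximal along $O$, and hence constant near each point of $O$. The constant rank theorem gives (4.2) near each such point. Finitely many of these open neighbourhoods cover the compact set $O\cap(A\times\Delta^N)$. On the rest of $A\times\Delta^N$, the residual $\|\Phi_N(\omega)-z\|$ is bounded away from zero and the left-hand side is bounded. This proves (4.2). $\square$

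Under (A1), the conclusion can fail for every $N<N_*$. Take a non-equivalent parameter $a'$ from Theorem 3.2 (i), close enough to $a$ to lie outside the closure of the locally closed set $[a]$. If $A$ contains $a$ and $a'$, and $R=\|\cdot-a'\|$, then $a'$ is the only minimizer for exact data and every $\kappa>0$.

The matrix $H$ in (1.3) changes which weights are non-negative. The zeros of the individual criteria remove this ambiguity.

**Corollary 4.1.** *Assume (A3), and consider a generic experiment. If $a'$ explains the data and $x(a',e_i)=x(a,e_i)$ for $i=1,\dots,k$, then*
$$\mathcal S(a')\cap\operatorname{int}C=\mathcal S(a)\cap\operatorname{int}C.$$

*Proof.* There is a real element $(P,H,h)$ carrying the experiment to $a'$ and its non-negative weights $\lambda_j'$. Since $x(a,H^{-1}e_i)=x(a,e_i)$ and $a$ is regular, $H$ is diagonal. From $\lambda_1'=h_1H\lambda_1$ and the positivity of $\lambda_1$, we see that $h_1H$ has positive diagonal. It therefore maps $\mathbb R^k_\ge$ onto itself, and (1.2) gives the claim. $\square$

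We also record the geometric content of Theorem 3.1.

**Corollary 4.2.** *Assume (A1). Then $N$ generic points of $\mathbb P^n$ lie on $X_a$ for some regular complex parameter $a$ if and only if $N\le N_*$.*

*Proof.* By Theorem 3.1, $\Phi_N$ is dominant exactly when $N\le N_*$. The same is true of its restriction to the points with regular parameter, which contain a dense open set. $\square$

For $k=3$, the varieties $X_a$ are the White surfaces. Thus, for $n\ge11$, the largest number of general points of $\mathbb P^n$ lying on such a surface is $2n+7$.

## 5. CONCLUSION

For $n\ge k^2+k-1$, we found the exact number of generic interior solutions that determine a generic strongly monotone affine vector variational inequality up to finitely many equivalence classes. Uniqueness requires at most one more measurement, and none under (A2). For fixed $k$, the number is linear in $n$, although the number of unknown coefficients is quadratic.

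Three questions remain. Our construction does not cover $n<k^2+k-1$. For $k\ge3$, we do not know whether the additional measurement is needed when (A1) holds but (A2) fails. Finally, symmetric matrices $M_i$ are not generic in our sense, so quadratic multi-objective programs, including the Markowitz model in [11], require a separate count.
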